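# Which Bounded Transformers Can Personalize in Real Time? A Classification under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that reads a user's history together with the candidate items is usually run only on a shortlist. We determine when it can be optimized over a whole catalog of $n$ items instead. Consider a fixed stack of softmax attention, normalization and ReLU feed-forward layers. Fix the number of heads, a bound on the norms of the weights, the slate size and an additive error. The embedding dimension and the history length are arbitrary. Call a feed-forward layer *interior* if it comes after an attention layer and is not the last layer.

With no interior layer, polynomial preprocessing lets us find a near-optimal slate in time polynomial in the dimension, the history length and $\log n$. For single-item slates, near-linear preprocessing already gives query time sub-linear in $n$. With an interior layer, the randomized Strong Exponential Time Hypothesis (SETH) rules out query time $n^{1-\delta}$ after any polynomial preprocessing, for some constant error and even for histories of length one.

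## 1 Introduction

An, Li, Nemala and Visotsky [1] asked which transformers can be optimized in time sub-linear in the size of the catalog. They gave an algorithm for one self-attention layer, assuming key dimension $o(\log n)$ and an attention matrix of small non-negative rank. In their model the user is a single vector, which meets the items in one final inner product.

Industrial rankers also use attention in a different way: the candidate items attend to the user's past interactions [8, 24]. An item's representation then changes from user to user, and no fixed vector is available for nearest-neighbor search. We study this setting through the two questions that organize [1].

**1. Modeling Power:** Could attention to the history be replaced by an embedding model? Only at exponential cost. Proposition 1 (Section 3.1) gives one attention layer, with weights of norm at most $B$, that every embedding model needs norm $e^{\Omega(B)}$ to approximate.

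**2. Fast Optimization:** Which architectures admit a fast index? Theorems 1 and 2 (Section 3.2) answer this for every fixed stack of attention, normalization and feed-forward layers. They assume bounded weights, a fixed number of heads, a fixed slate size and a fixed additive error.

- Any number of attention and normalization layers, followed by one feed-forward layer, can be optimized in time polylogarithmic in $n$ after polynomial preprocessing. No condition on dimension or rank is needed, and the exponents are polynomial in $B$.
- If any further layer follows that feed-forward layer, then under randomized SETH a scan of the catalog is essentially optimal.
- Every architecture becomes tractable when the input matrices of its interior feed-forward layers have squared Frobenius norm $o(\log n)$. The lower bound needs only $O(\log n)$.

Tractability is therefore decided by the position of the feed-forward layers, however many attention layers there are. These are worst-case statements. The exponents grow quickly with depth, and we make no empirical claims. Unlike [1], we treat the slate size as a constant.

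**Literature Review:** Sub-linear optimization of offer sets was studied by Farias, Li and Sinha [10] and extended to self-attention in [1]. Rendle et al. [18] pointed out the lack of sub-linear retrieval methods for neural scoring functions. Methods for this task include graph heuristics [20] and heuristics with instance-dependent error bounds [9]. Recent work on attention and vector search [12, 23] concerns evaluating attention over a long context. We know of no earlier classification of neural rankers by the complexity of search.

Several of our tools have precedents.

- Tables indexed by sketches go back to [15], and our sketch comes from [7, 17].
- Our polynomial-size index recurses on caps that have smaller enclosing balls, as in [6], and uses a minimax argument in the spirit of [5]. Its depth bound is the perceptron argument, used for covering numbers in [22]. What is new is an index that serves any number of adaptively chosen query directions, with size independent of that number.
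- Our near-linear index follows the principle that short protocols with very small error yield data structures [3].
- The lower bound uses the distributed PCP method [2] with Rubinstein's protocol [19]. In [19] the approximation gap shrinks as the query exponent approaches one. We keep it constant with a Fourier encoding related to the XOR lifts of [11].

## 2 Model

Let $\mathbb B^d$ be the Euclidean unit ball. The catalog is $x_1,\dots,x_n\in\mathbb B^d$. A *slate* is an ordered tuple $S=(i_1,\dots,i_k)$ of distinct items. A *user* consists of:

- a history $z_1,\dots,z_m\in\mathbb B^d$;
- a readout vector $u\in\mathbb B^d$;
- attention biases $\beta_{pq}\in[-\infty,\infty)$ for $p,q\in[m+k]$, with every $\beta_{pp}$ finite.

The biases express masks and recency effects. The transformer starts from the tokens
$$(h_1,\dots,h_{m+k})=(z_1,\dots,z_m,x_{i_1},\dots,x_{i_k}).$$
Each layer updates all tokens in one of three ways:
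$$
\begin{aligned}
\mathsf A:&\quad h_p\leftarrow h_p+\sum_{j=1}^H\sum_q \alpha^j_{pq}V_jh_q,\qquad \alpha^j_{pq}=\operatorname{softmax}_q\big(h_p^\top Q_jh_q+\beta_{pq}\big),\\
\mathsf N:&\quad h_p\leftarrow Gh_p\big/\sqrt{\nu^2+\|h_p\|^2},\\
\mathsf F:&\quad h_p\leftarrow h_p+W_2\operatorname{ReLU}(W_1h_p+b).
\end{aligned}
$$
Every layer has its own weights. All matrices are $d\times d$; wider feed-forward layers are obtained by padding the tokens with zeros.

**Definition 1 (Bounded Transformer)** *An* architecture *is a word of length $L$ over $\{\mathsf A,\mathsf N,\mathsf F\}$, read from left to right. For $B\ge2$, a transformer is* $B$-bounded *if its matrices have spectral norm at most $B$, its vectors $b$ have norm at most $B$, and each $\nu\ge1/B$. An $\mathsf F$ layer is* interior *if some $\mathsf A$ precedes it and it is not the last layer. We write*
$$\Phi=\sum_{\text{interior }\mathsf F\text{ layers}}\|W_1\|_{\mathrm F}^2 .$$

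Let $f$ be 1-Lipschitz. In terms of the final tokens, the problem is
$$\mathrm{OPT}=\max_S\ r(S),\qquad r(S)=\sum_{p=1}^k f\big(u^\top h_{m+p}\big).\tag{P}$$

The simple transformer of [1] has architecture $\mathsf A$ and $m=0$. To see this, take $x_i$ proportional to $(q_i,k_i,v_i,0)$, let the value matrix move the third block to the fourth, and let $u$ read the fourth.

An *$\epsilon$-index* preprocesses the catalog and the weights without seeing the user. For each fixed user, it must return a slate with $r(S)\ge\mathrm{OPT}-\epsilon$ with probability at least $2/3$. Real operations and evaluations of $f$ have unit cost. As usual, we treat linear programs, smallest enclosing balls and singular value decompositions as computable in polynomial time.

## 3 Theoretical Results

### 3.1 Modeling Preferences with Attention to the History

An embedding model scores item $i$ by $\langle\phi(i),\psi(\text{user})\rangle$. We allow arbitrary maps $\phi,\psi$ into any Hilbert space.

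**Proposition 1** *For every $B\ge2$ there are a catalog and a $B$-bounded transformer, with architecture $\mathsf A$, $k=H=1$ and $f(t)=t$, with the following property. Every embedding model that approximates $r$ within $1/4$ for all users satisfies*
$$\sup\|\phi\|\cdot\sup\|\psi\|\ \ge\ \tfrac14\big\lfloor e^{B/\sqrt2}/3\big\rfloor^{1/2}.$$

Passing through such an embedding would thus require inner-product search to accuracy $e^{-\Omega(B)}$ on unit vectors. At that accuracy, the near-linear-space guarantees of [4] improve on a scan only by a factor $n^{e^{-\Omega(B)}}$.

### 3.2 Fast Optimization with Deep Transformers

We begin with the obstruction.

**Theorem 1** *Assume randomized SETH, and fix an architecture with an interior $\mathsf F$ layer. There is $\epsilon_0>0$, depending only on the architecture, such that the following holds. For all $k,H,a\ge1$ and $\delta\in(0,1)$, no $\epsilon_0$-index has preprocessing time $O(n^a)$ and query time $O(n^{1-\delta})$. This remains true for $B=2$, $m=1$, $f(t)=t$ and $d,\Phi\le C\log n$, where $C$ depends on $a$ and $\delta$.*

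It is the only obstruction.

**Theorem 2** *Fix an architecture of length $L$, integers $k,H\ge1$, a bound $B\ge2$ and $\epsilon\in(0,1/2]$. There is $\mu=(kHB)^{O(L^2)}\epsilon^{-O(1)}$ such that $B$-bounded transformers have:*

*(a) an $\epsilon$-index with preprocessing time $n^{\mu}\operatorname{poly}(d)$ and query time*
$$2^{\mu\Phi}\,(m+2)^{\mu}\operatorname{poly}(d,\log n);$$

*(b) when $k=1$, an $\epsilon$-index with preprocessing time $n\operatorname{poly}(d,\log n)$ and query time*
$$2^{\mu\Phi}\,n^{1-1/\mu}\operatorname{poly}(m,d,\log n).$$

*The polynomials have absolute degrees. Their coefficients depend only on $k,H,L,B,\epsilon$, and are polynomial in $B/\epsilon$ for fixed $k,H,L$.*

An architecture without interior layers has $\Phi=0$, so the two theorems give a classification.

**Corollary 1** *Under randomized SETH, the following are equivalent for an architecture.*

1. *It has no interior $\mathsf F$ layer.*
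2. *For all fixed $k,H,B,\epsilon$, it has an $\epsilon$-index with polynomial preprocessing time and query time polynomial in $m$, $d$ and $\log n$.*
3. *For all fixed $k,H,B,\epsilon$, it has an $\epsilon$-index with polynomial preprocessing time and query time $n^{1-\delta}$ times a polynomial in $m$ and $d$, for some $\delta>0$.*

For example, $\mathsf{ANAN}\cdots\mathsf{ANF}$ is tractable at every fixed depth, while the standard post-normalization block $\mathsf{ANFN}$ is hard.

Theorem 2 rests on a general retrieval result. Suppose $N$ *options* have feature vectors $\phi_1,\dots,\phi_N\in\mathbb B^D$. The following notion is modeled on statistical queries [14].

**Definition 2 (Probe Program)** *A* probe program *is a deterministic algorithm that works in rounds. In each round it names some vectors $a\in\mathbb B^D$, called probes, and receives a real answer to each. Finally it outputs a number. Whatever the answers, it uses at most $M\ge1$ probes in total and time at most $T\ge M$.*

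*A run* fits *option $i$ with tolerance $\tau$ if the answer to every probe $a$ is within $\tau$ of $a^\top\phi_i$. The program* computes *$s:[N]\to\mathbb R$ to accuracy $\epsilon$ if, for all $i$, every run that fits $i$ outputs a number within $\epsilon$ of $s(i)$.*

**Theorem 3** *Fix $\tau\in(0,1)$. The following indexes are built without knowing the program or $M$. Given a probe program of tolerance $\tau$ that computes $s$ to accuracy $\epsilon$, each returns a set $I\subseteq[N]$ such that $\max_{I}s\ge\max_{[N]}s-2\epsilon$ with probability at least $2/3$.*

*(a) Preprocessing takes time $N^{O(\tau^{-4})}\operatorname{poly}(D)$. The set $I$ has size at most $(2M/\tau)^{O(\tau^{-2})}$, and the query time is this bound times $\operatorname{poly}(T,D,\log N)$.*

*(b) For programs with at most $J$ rounds, where $J$ is known in advance, preprocessing takes time $N\operatorname{poly}(D,\log N)$. The query time is $N^{1-\Omega(\tau^2/J)}\operatorname{poly}(T,D,\log N)$.*

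In particular, Theorem 3 maximizes any efficiently computable function of $M$ inner products that is 1-Lipschitz in the maximum norm. This includes finding a point approximately inside a query polytope with $M$ facets.

As another example, take the target-attention score
$$s(i)=\sum_{j=1}^m\operatorname{softmax}_j\big(B\,q_i^\top k_j\big)\,x_i^\top v_j,$$
where all vectors lie in the unit ball and the user supplies $k_j$ and $v_j$. One round of $2m$ probes with tolerance $\Theta(\epsilon/B)$ computes it. Part (b) then gives query time $n^{1-\Omega(\epsilon^2/B^2)}\operatorname{poly}(m,d,\log n)$.

The algorithm of Theorem 2 has the usual two phases.

**Phase One: Retrieval.** We compile the transformer and the user into probe programs whose options are slates. Attention and normalization only rescale and recombine vectors, with coefficients that probes can estimate. A final feed-forward layer costs one more probe per slate position. Theorem 3 then supplies candidate slates.

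**Phase Two: Ranking.** We run the original transformer on each candidate and return the best one.

## A Proofs in Section 3.1

**Proof of Proposition 1.** Let $m=\lfloor e^{B/\sqrt2}/3\rfloor$ and work in $\mathbb R^m\times\mathbb R^m\times\mathbb R$. The items are $x_i=(e_i,0,0)$ for $i\in[m]$. Each $\sigma\in\{\pm1\}^m$ defines a user with history $z_j=(0,e_j,\sigma_j)/\sqrt2$, zero biases, and $u$ equal to the last basis vector.

Let $h^\top Qh'$ be $B$ times the inner product of the first block of $h$ with the second block of $h'$. Let $V=\sqrt2\,uu^\top$. Item $i$ has logit $B/\sqrt2$ on $z_i$ and logit $0$ on the other $m$ tokens. It therefore puts weight at least $3/4$ on $z_i$, so $\sigma_i r(i)\ge1/2$.

An approximating embedding has $\sigma_i\langle\phi(i),\psi(\sigma)\rangle\ge1/4$ for all $i$ and $\sigma$. Summing over $i$ and averaging over uniform $\sigma$ gives
$$\frac m4\le\mathbb E\Big\|\sum_i\sigma_i\phi(i)\Big\|\cdot\sup\|\psi\|\le\sqrt m\,\sup\|\phi\|\cdot\sup\|\psi\|.\qquad\square$$

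## B Proof of Theorem 1

We use two known results.

**Proposition 2 ([13, 21])** *Assume randomized SETH. For every $\delta'>0$ there is $c\ge1$ such that the following problem has no bounded-error algorithm with time $O(N^{2-\delta'})$. Given two lists of $N$ vectors in $\{0,1\}^s$, where $s=\lceil c\log_2N\rceil$, decide whether some vector of the first is orthogonal to some vector of the second.*

**Proposition 3 ([19], Theorem 3.1, with its parameter a large constant)** *For every $\gamma\in(0,1)$ there is an integer $q$ such that, for all large $s$, there is a polynomial-time protocol of the following form. Alice and Bob hold vectors in $\{0,1\}^s$. Merlin sends Alice $\lfloor\gamma s\rfloor$ bits. Alice and Bob toss $O(\log s)$ shared coins. Bob, seeing only his vector and the coins, sends one of $q$ messages, and Alice accepts or rejects.*

*If the vectors are orthogonal, some message from Merlin makes Alice always accept. Otherwise, for every message from Merlin, she accepts with probability at most $1/2$.*

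Given $a$ and $\delta$, put $\delta'=\delta/(4a)$. Take $c$ from Proposition 2, and take the protocol for $\gamma=\delta'/c$.

As in [16], sample $E=O(s)$ coin strings. For two vectors and a message from Merlin, let $p$ be the fraction of the sampled strings on which Alice accepts. There are at most $2^{3s}$ such triples. By Hoeffding's inequality and a union bound, with probability at least $0.99$,
$$p\le2/3\quad\text{for all non-orthogonal pairs and all messages from Merlin.}\tag{1}$$
For an orthogonal pair, some message gives $p=1$.

### B.1 Step 1: Encoding the Protocol

Let $\mathcal X=\mathbb F_2^q\times\mathbb F_2^q\times\mathbb F_2$. For the $j$-th coin string, encode Bob's message $i$ as $g_j=(e_i,0,0)$. Encode the set $Y\subseteq[q]$ of messages that Alice would accept as $g'_j=(0,\mathbf 1_Y,1)$. Then $g_j\ne g'_j$, and Alice accepts exactly when $g_j+g_j'$ lies in
$$\mathcal A=\{(e_i,\mathbf 1_Y,1):\ i\in Y\subseteq[q]\}.$$
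Note that $0\notin\mathcal A$.

Let $\chi_g\in\{\pm1\}^{\mathcal X}$ be the character $\chi_g(w)=(-1)^{g\cdot w}$. Put $D=E|\mathcal X|$ and
$$x=D^{-1/2}(\chi_{g_1},\dots,\chi_{g_E}),\qquad z=D^{-1/2}(\chi_{g'_1},\dots,\chi_{g'_E}).$$
These are orthogonal unit vectors. The first depends only on Bob's vector, and the second only on Alice's vector and Merlin's message.

Let $\Pi$ project each of the $E$ blocks orthogonally onto the span of $\{\chi_g:g\in\mathcal A\}$. Write $|\cdot|$ for the coordinatewise absolute value. We have
$$|\chi_g+\chi_{g'}|=\chi_0+\chi_{g+g'}.$$
Hence block $j$ of $y=\Pi|x+z|$ equals $D^{-1/2}\chi_{g_j+g_j'}$ if Alice accepts, and vanishes otherwise. It follows that
$$\|y\|_2^2=p,\qquad \|y\|_1=p\sqrt D,\qquad\text{and also}\qquad \Pi|z|=0.\tag{2}$$

### B.2 Step 2: Building the Transformer

Tokens have five blocks, $h=(h^1,\dots,h^5)\in(\mathbb R^D)^3\times\mathbb R\times\mathbb R$. Bob's vector becomes the item $(x,0,0,1,0)/\sqrt2$. Alice's vector and Merlin's message become the single history token $(0,z,0,0,1)/\sqrt2$.

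The biases, all equal to $0$ or $-\infty$, let the history token attend only to itself. Each slate token attends to itself and to the history token. For $k=1$ this is the causal mask.

Every $\mathsf N$ layer has $G=I$ and $\nu=1$. By induction, $t$ such layers map $h$ to $h/\sqrt{1+t\|h\|^2}$. All weights not specified below are zero, so unused $\mathsf A$ and $\mathsf F$ layers act as the identity.

**The first $\mathsf A$.** All input tokens have norm one, so the earlier layers scale them equally. Use one head with $Q=0$ and $Vh=(2h^2,0,0,0,0)$. A slate token becomes a multiple of $(x+z,0,0,1,0)$, and the history token becomes a multiple of $(2z,z,0,0,1)$.

Since $\|x+z\|^2=2$ always, a slate token enters the next $\mathsf F$ as $\kappa(x+z,0,0,1,0)$. Here $\kappa\in(0,1)$ depends only on the architecture.

**The first $\mathsf F$ after it.** Using $|t|=\operatorname{ReLU}(t)+\operatorname{ReLU}(-t)$, add $\Pi|h^1|$ to the third block. Both matrices have norm at most $\sqrt2$. A slate token becomes $\kappa(x+z,0,y,1,0)$, whose squared norm is $\kappa^2(3+p)$. By (2), the history token still has $h^3=0$ and $h^4=0$.

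**The next layer.** This layer exists because the architecture has an interior $\mathsf F$. Let $t$ be the number of $\mathsf N$ layers from this one onward. There are three cases.

- *It is $\mathsf N$.* Let $u^\top h=-h^4$. The score of a slate token is
$$\psi(p)=-\kappa\big/\sqrt{1+t\kappa^2(3+p)},$$
which is strictly increasing because $t\ge1$.
- *It is $\mathsf F$.* Add $\|h^3\|_1/\sqrt D$ to the fifth block, again with matrices of norm $\sqrt2$. By (2), a slate token gets $h^5=\kappa w(p)$, where $w(p)=p$.
- *It is $\mathsf A$.* Let $Q$ project onto the third block, and let $V$ copy the fourth block into the fifth. A slate token has logit $\kappa^2p$ on itself and logit $0$ on the history. It gets $h^5=\kappa w(p)$, where $w(p)=1/(1+e^{-\kappa^2p})$.

In the last two cases let $u^\top h=(h^5-w(5/6)h^4)/2$. The score is then
$$\psi(p)=\frac{\kappa\,\big(w(p)-w(5/6)\big)}{2\sqrt{1+t\kappa^2\big(3+p+w(p)^2\big)}}.$$
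It is positive at $p=1$ and negative on $[0,2/3]$.

In every case $\psi$ is continuous and depends only on the architecture. So we may set
$$\epsilon_0=\tfrac12\Big(\psi(1)-\max_{[0,2/3]}\psi\Big)>0.$$
The transformer is 2-bounded, with $d=3D+2$ and $\Phi\le4D$.

### B.3 Completing the Proof

Suppose the index exists. Split Bob's list into groups of $g=\lceil N^{1/(2a)}\rceil$ vectors, padding the last group with repeats. For each group, index a catalog containing $k$ copies of each encoded vector. Then $n=kg$, and $d,\Phi=O(s)=O(\log n)$.

Query every group with every vector of Alice and every message from Merlin. Test each returned item for orthogonality directly, and accept if some test succeeds.

This algorithm never accepts wrongly. Suppose an orthogonal pair exists and (1) holds. For the right group and query, $\mathrm{OPT}\ge k\psi(1)$. A slate with reward at least $k\psi(1)-\epsilon_0$ must contain an item with $p>2/3$, and this item is orthogonal by (1). The algorithm thus accepts with probability at least $0.66$, and one repetition gives bounded error.

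Preprocessing takes time $O((N/g)g^a)=O(N^{3/2})$. The queries take time
$$O\big((N/g)\cdot N2^{\gamma s}\cdot g^{1-\delta}\big)=O\big(N^{2+\delta'-\delta/(2a)}\big)=O(N^{2-\delta'}).$$
These bounds absorb the polylogarithmic cost of each encoding and test. This contradicts Proposition 2. $\square$

## C Proof of Theorem 3

Both indexes use the same $t$-bit *sketch*. Draw independent standard Gaussian vectors $g_1,\dots,g_t\in\mathbb R^{D+1}$. For $v\in\mathbb B^D$, let $v^+=(v,\sqrt{1-\|v\|^2})$ and $\operatorname{enc}(v)=(\operatorname{sign}g_j^\top v^+)_{j\le t}$. For a code $\sigma\in\{\pm1\}^t$, let $\operatorname{dec}(\sigma)$ be the first $D$ coordinates of $\sqrt{\pi/2}\;t^{-1}\sum_j\sigma_jg_j$.

**Lemma 1** *There is an absolute constant $c>0$ such that, for all fixed $v,w\in\mathbb B^D$ and $\theta>0$,*
$$\Pr\big[\,|w^\top(\operatorname{dec}(\operatorname{enc}(v))-v)|>\theta\,\big]\le2e^{-c\theta^2t}.$$

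**Proof of Lemma 1.** Rotation invariance gives $\mathbb E[\operatorname{sign}(g^\top v^+)\,g]=\sqrt{2/\pi}\,v^+$. So $w^\top\operatorname{dec}(\operatorname{enc}(v))$ is an average of $t$ independent variables with mean $w^\top v$. Each has the same absolute value as a centered Gaussian of variance at most $\pi/2$. The sub-Gaussian form of Hoeffding's inequality finishes the proof. $\square$

Throughout, $i^*$ is an option that maximizes $s$.

### C.1 The Polynomial-Size Index

If $N\le\max\{M,1/\tau\}$, we return all options. Otherwise put
$$\theta=\tau/3,\qquad \Delta=\lfloor\theta^{-2}\rfloor,\qquad \delta_0=\frac1{20(\Delta+1)}.$$
Choose $t=O(\theta^{-2}\log N)$ so that $4N^2e^{-c\theta^2t}\le\delta_0$. Draw an independent sketch $(\operatorname{enc}_j,\operatorname{dec}_j)$ for each level $j=0,\dots,\Delta$.

**The tree.** Each node is labeled by a nonempty set $P\subseteq[N]$. The root has label $[N]$ and level $0$. Let $o_P$ and $\rho_P\le1$ be the center and radius of the smallest ball containing $\{\phi_i:i\in P\}$. For a node $P$ at level $j$ and each code $\sigma$, define
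$$P_\sigma=\{i\in P:\ \operatorname{dec}_j(\sigma)^\top(\phi_i-o_P)>2\theta\}.$$
We make $P_\sigma$ a child of $P$ if it is nonempty and $\rho_{P_\sigma}^2\le\rho_P^2-\theta^2$. The depth is then at most $\Delta$, so there are at most $2^{t(\Delta+1)}=N^{O(\tau^{-4})}$ nodes.

At each node, consider the zero-sum game in which one player picks an option and the other picks a child, hoping that it contains the option. By the minimax theorem there are a number $\operatorname{val}(P)$, a distribution $\pi_P$ on $P$, and a distribution $\pi'_P$ on the children, such that:

- every child has $\pi_P$-mass at most $\operatorname{val}(P)$;
- every $i\in P$ lies in a $\pi_P'$-random child with probability at least $\operatorname{val}(P)$.

We compute both distributions by linear programming and store them. At a leaf, $\operatorname{val}(P)=0$ and $\pi_P$ is arbitrary. Nothing in the construction depends on $M$.

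**The query.** Start at the root. At each visited node $P$, of level $j$, do the following.

1. Draw four options from $\pi_P$ and add them to $I$.
2. Run the program, answering each probe $a$ with $a^\top o_P$. Let $\mathcal Q$ consist of its probes and their negatives. For each $a\in\mathcal Q$, visit $P_{\operatorname{enc}_j(a)}$ if it is a child.
3. Unless $P$ is a leaf, draw $\lceil4M\ln(1/\delta_0)\rceil$ children from $\pi'_P$ and visit them.

The search visits $(2M/\tau)^{O(\tau^{-2})}$ nodes. This gives the stated bounds on $|I|$ and on the query time.

**Correctness.** We follow one path of visited nodes that contain $i^*$, always moving to the first eligible child. Suppose the path has reached $P$ at level $j$.

The node $P$ is determined by the randomness used at earlier levels. So is $\mathcal Q$, because the answers in step 2 depend only on $o_P$. We may therefore apply Lemma 1 to the sketch of level $j$. There are at most $2MN\le2N^2$ pairs $(a,i)\in\mathcal Q\times P$. Except with probability $\delta_0$, all of them satisfy
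$$\big|(\operatorname{dec}_j(\operatorname{enc}_j(a))-a)^\top(\phi_i-o_P)\big|\le\theta.\tag{3}$$

Assume (3), and write $P^a=P_{\operatorname{enc}_j(a)}$. Every $i\in P^a$ has $a^\top(\phi_i-o_P)>\theta$. Hence
$$\|\phi_i-(o_P+\theta a)\|^2\le\rho_P^2-2\theta^2+\theta^2=\rho_P^2-\theta^2,$$
so each $P^a$ is either empty or a child.

On the other hand, an option $i\in P$ that lies in no $P^a$ has $|a^\top(\phi_i-o_P)|\le3\theta=\tau$ for every probe $a$. The run in step 2 therefore fits it. There are three cases.

- *Some $P^a$ contains $i^*$.* Step 2 extends the path.
- *No $P^a$ contains $i^*$, and $\operatorname{val}(P)>1/(4M)$.* Step 3 extends the path, except with probability $\delta_0$.
- *No $P^a$ contains $i^*$, and $\operatorname{val}(P)\le1/(4M)$.* The at most $2M$ sets $P^a$ have total $\pi_P$-mass at most $1/2$. With probability at least $15/16$, step 1 draws an option $i$ outside all of them. The same run then fits both $i$ and $i^*$, so $|s(i)-s(i^*)|\le2\epsilon$.

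At a leaf only the third case can occur. The total failure probability is thus at most $2(\Delta+1)\delta_0+1/16<1/3$. This proves (a). $\square$

### C.2 The Near-Linear Index

Let $t=\lfloor(\log_2N)/(2J)\rfloor$. If $t=0$, then $N^{1/J}<4$, and we may return all options.

Otherwise draw $J$ independent sketches, and bucket the options by the tuple $(\operatorname{enc}_j(\phi_i))_{j\le J}$. There are at most $2^{Jt}\le\sqrt N$ buckets.

Given a program, run it once for each bucket $(\sigma_1,\dots,\sigma_J)$. Answer a probe $a$ in round $j$ with $a^\top\operatorname{dec}_j(\sigma_j)$. Sort the buckets by decreasing output, and put
$$\zeta=2Me^{-c\tau^2t}\le2MN^{-\Omega(\tau^2/J)}.$$
Return the first $\lfloor6\zeta N\rfloor+1$ options in this order, or all options if there are fewer. The time bounds follow. For correctness we may assume $\zeta<1/6$.

Call an option *bad* if the run for its bucket does not fit it. For a fixed option, the probes of round $j$ depend only on the first $j-1$ sketches. Applying Lemma 1 conditionally in each round shows that the option is bad with probability at most $\zeta$. By Markov's inequality, with probability at least $2/3$, the option $i^*$ is not bad and at most $6\zeta N$ options are bad.

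On this event, either $i^*\in I$, or $I$ contains an option $i$ that is not bad and whose output is at least that of $i^*$. In the second case $s(i)\ge s(i^*)-2\epsilon$. This proves (b). $\square$

## D Proof of Theorem 2

If the last layer is not $\mathsf F$, append an $\mathsf F$ with zero weights. This changes neither $r$ nor $\Phi$. The architecture now has three parts:

- a *prefix* of $L_0$ layers of types $\mathsf N$ and $\mathsf F$;
- a *middle*, which is empty or begins with $\mathsf A$;
- the last $\mathsf F$.

The interior layers are exactly the $\mathsf F$ layers of the middle. The prefix acts on each token separately, so we apply it to the items offline and to the history online. The parameters $\tau$ and $\eta$ are fixed in Section D.5.

### D.1 Step 1: Separating the Slate from the User

Put $\Lambda=3HB^2$ and $R=\Lambda^L$. After the prefix, every token has norm at most $\Lambda^{L_0}$.

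A *route* $\omega$ consists of a slate position and a choice for each $\mathsf A$ or $\mathsf N$ layer of the middle. The choice is either nothing or one of that layer's matrices $V_j$ or $G$. The set $\Omega$ of routes has size at most $k(H+1)^L$.

For a slate $S$, define $y_\omega$ as follows. Take the token at the route's position after the prefix, and divide it by $\Lambda^{L_0}$. Then apply the chosen matrices in order, each divided by $B$. The vector $y_\omega$ lies in $\mathbb B^d$ and does not depend on the user.

A *formal token* is a pair $\xi=(g,\lambda)\in\mathbb R^d\times\mathbb R^\Omega$. Its value and size are
$$[\xi]=g+\sum_\omega\lambda_\omega y_\omega,\qquad |\xi|=\|g\|_2+\|\lambda\|_1\ \ge\ \|[\xi]\|_2 .$$
A history token starts with $\lambda=0$. A slate token starts with $g=0$ and with coefficient $\Lambda^{L_0}$ on the route from its position that chooses nothing.

Let $U$ be a matrix $V_j$ or $G$ of some middle layer. Suppose $\xi$ uses only routes that choose nothing from that layer onward. Define $U\xi$ by replacing $g$ with $Ug$ and moving each coefficient, multiplied by $B$, to the route that also chooses $U$. This operation is linear, and it satisfies
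$$[U\xi]=U[\xi],\qquad |U\xi|\le B|\xi|.$$

The middle can now be run on formal tokens:
$$
\begin{aligned}
\mathsf A:&\quad \xi_p\leftarrow\xi_p+\textstyle\sum_{j,q}\alpha^j_{pq}V_j\xi_q,\\
\mathsf N:&\quad \xi_p\leftarrow G\xi_p\big/\sqrt{\nu^2+\|[\xi_p]\|^2},\\
\mathsf F:&\quad g_p\leftarrow g_p+W_2\operatorname{ReLU}(W_1[\xi_p]+b).
\end{aligned}\tag{4}
$$
The weights $\alpha$ are computed from the values. By induction, the values are the true tokens, and the condition on routes holds at every layer. We call this the *exact run*.

If all sizes are at most $\rho\ge1$ before a layer, they are at most $(1+HB)\rho$, $B^2\rho$ or $3B^2\rho$ after it, respectively. So all sizes remain at most $R$.

### D.2 Step 2: Tabulating the Interior Layers

For each interior layer, let $W_1'$ keep only the singular values of $W_1$ that exceed $\tau$. Its rank $s$ is at most $\|W_1\|_{\mathrm F}^2/\tau^2$, and $\|W_1-W_1'\|\le\tau$.

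In an orthonormal basis of its range, round the coordinates of $W_1'y_\omega$ toward zero to multiples of $\tau/\sqrt s$. Call the result $w_\omega$, with $w_\omega=0$ if $s=0$. Then
$$\|w_\omega\|\le B,\qquad\|w_\omega-W_1y_\omega\|\le2\tau.\tag{5}$$
By a volume bound, $w_\omega$ takes at most $O(B/\tau)^s$ values.

Put two slates in the same *class* if their vectors $w_\omega$ agree for all routes and all interior layers. The number of classes is at most
$$O(B/\tau)^{|\Omega|\Phi/\tau^2}.\tag{6}$$
In particular, there is only one class when $\Phi=0$.

### D.3 Step 3: Linearizing the Last Layer

The next lemma turns one coordinatewise nonlinearity into an inner product, with norms independent of $d$.

**Lemma 2** *For $\eta\in(0,1/2]$ there is a map $\Psi$ from $\mathbb B^d$ into a unit ball of dimension $\operatorname{poly}(d,1/\eta)$ with the following property. Let $c\in\mathbb B^d$, and let $\psi_1,\dots,\psi_d$ be 1-Lipschitz functions vanishing at $0$. Then there is a vector $a$ with $\|a\|=O(1/\eta)$ such that*
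$$\Big|\sum_jc_j\psi_j(v_j)-a^\top\Psi(v)\Big|\le5\eta\qquad\text{for all }v\in\mathbb B^d.$$
*Both $\Psi(v)$ and $a$ can be computed with $\operatorname{poly}(d,1/\eta)$ operations and function evaluations.*

**Proof of Lemma 2.** Let $\Gamma$ consist of the numbers $\pm(1-\eta)^l$, for integers $l\ge0$, whose absolute value is at least $\eta/\sqrt d$. Round each $v_j$ toward zero to $\bar v_j\in\Gamma\cup\{0\}$. Then $|v_j-\bar v_j|\le\eta|v_j|+2\eta/\sqrt d$, so $\|v-\bar v\|\le3\eta$. By Cauchy–Schwarz, replacing $v$ with $\bar v$ changes the sum by at most $3\eta$.

For $(j,t)\in[d]\times\Gamma$, define
$$\Psi(v)_{j,t}=t\,\mathbf 1[\bar v_j=t],\qquad a_{j,t}=\frac{c_j\psi_j(t)}t\,\mathbf 1\big[\eta|c_j|\le|t|\le|c_j|/\eta\big].$$
Then $\|\Psi(v)\|=\|\bar v\|\le1$. For each $j$, only $O(\eta^{-1}\log(1/\eta))$ entries $a_{j,t}$ are nonzero, and each is at most $|c_j|$ in absolute value. Hence $\|a\|=O(1/\eta)$.

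The product $a^\top\Psi(v)$ is the sum $\sum_jc_j\psi_j(\bar v_j)$ with some terms omitted. A nonzero omitted term has $|\bar v_j|<\eta|c_j|$ or $|c_j|<\eta|\bar v_j|$. Its absolute value is therefore at most $\eta(c_j^2+\bar v_j^2)$. These terms total at most $2\eta$. $\square$

To use Lemma 2, we must know the vector $v$ offline. The coefficients $\lambda$ depend on the user, so we enumerate them.

From now on, let $\mathcal F(h)=h+W_2^*\operatorname{ReLU}(W_1^*h+b^*)$ denote the last layer. It is $2B^2$-Lipschitz. For $p\in[k]$, let $(g_p,\lambda_p)$ be the formal token at slate position $p$ that enters this layer in the exact run.

A *guess* is a tuple $\bar\lambda=(\bar\lambda_1,\dots,\bar\lambda_k)$ of vectors in $\mathbb R^\Omega$. Each must have $\ell_1$-norm at most $R$ and coordinates that are multiples of $\epsilon/(8kB^2|\Omega|)$. For fixed $k,H,L$, the number of guesses is polynomial in $B/\epsilon$. Define $\bar y_p=\sum_\omega\bar\lambda_{p,\omega}y_\omega$, which does not depend on the user, and
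$$r_{\bar\lambda}(S)=\sum_{p=1}^k\Big(f\big(u^\top\mathcal F(g_p+\bar y_p)\big)-2B^2\|\lambda_p-\bar\lambda_p\|_1\Big).$$
The vector $g_p+\bar y_p$ is within $\|\lambda_p-\bar\lambda_p\|_1$ of the true token. Therefore
$$r(S)-4B^2\sum_p\|\lambda_p-\bar\lambda_p\|_1\ \le\ r_{\bar\lambda}(S)\ \le\ r(S).\tag{7}$$
Rounding $\lambda$ toward zero shows that, for every user and slate, some guess has $r_{\bar\lambda}(S)\ge r(S)-\epsilon/2$.

### D.4 Step 4: The Probe Program

Fix a class and a guess. The options are the slates in the class. For each slate, concatenate:

- the vectors $y_\omega$;
- the numbers $y_\omega^\top Uy_{\omega'}/B$, where $U$ is the identity or one of the matrices $Q_j$;
- the vectors $\Psi\big(W_1^*\bar y_p/(BR)\big)$ for $p\in[k]$.

Each block has norm at most one. Let $Z^2=|\Omega|+|\Omega|^2(LH+1)+k$, which bounds the number of blocks. The feature vector is the concatenation divided by $Z$. One probe then estimates any linear functional of the concatenation, with coefficient norm at most $t$, to within $tZ\tau$.

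For two known formal tokens and $U$ as above, we have
$$[\xi]^\top U[\xi']=g^\top Ug'+\sum_\omega\big(\lambda_\omega Ug'+\lambda'_\omega U^\top g\big)^\top y_\omega+\sum_{\omega,\omega'}\lambda_\omega\lambda'_{\omega'}\,y_\omega^\top Uy_{\omega'}.$$
This is a known constant plus a linear functional with coefficient norm at most $B|\xi||\xi'|$. If both sizes are at most $R$, one probe estimates it to within $BR^2Z\tau$.

**The middle.** The program knows the initial formal tokens, since they do not depend on the slate. It runs (4) with three substitutions:

- logits are estimated by probes;
- squared norms are estimated by probes, and negative estimates are replaced with zero;
- $W_1[\xi]$ is replaced with $W_1g+\sum_\omega\lambda_\omega w_\omega$, which the class determines.

The size bounds of Step 1 hold for any attention weights and any non-negative squared norms. By (5), they also hold after the third substitution. So all sizes stay at most $R$, whatever the answers.

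Consider a run that fits a slate $S$. Suppose that, before some layer, each of its formal tokens differs from that of the exact run by size at most $\delta$. Then every estimated logit and squared norm has error at most
$$\zeta=2BR\delta+BR^2Z\tau.$$
After the layer, the differences are bounded as follows.

- For $\mathsf A$, by $(1+HB)\delta+2HBR\zeta$. This uses that softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, for any number of tokens.
- For $\mathsf N$, by $B^2\delta+B^4R\zeta$. This uses that $t\mapsto(\nu^2+t)^{-1/2}$ is at most $B$ and is $B^3$-Lipschitz on $t\ge0$.
- For $\mathsf F$, by $\delta+B(B\delta+2R\tau)$. This uses (5).

Each bound is at most $K(\delta+\tau)$ for some $K=(kHB)^{O(L)}$. The middle therefore ends with formal slate tokens $(\tilde g_p,\tilde\lambda_p)$ that are within $(K+1)^L\tau$ of the exact ones. Substituting them into $r_{\bar\lambda}(S)$ changes it by at most $2kB^2(K+1)^L\tau$.

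**The last layer.** For each $p$, put
$$c=\frac{(W_2^*)^\top u}B,\qquad t=\frac{W_1^*\tilde g_p+b^*}{BR},\qquad v=\frac{W_1^*\bar y_p}{BR}.$$
Then $c,v\in\mathbb B^d$. With $\psi_j(s)=\operatorname{ReLU}(t_j+s)-\operatorname{ReLU}(t_j)$, we have
$$u^\top\mathcal F(\tilde g_p+\bar y_p)=u^\top\mathcal F(\tilde g_p)+u^\top\bar y_p+B^2R\sum_jc_j\psi_j(v_j).$$
The program knows the first term, as well as $c$ and the functions $\psi_j$. By Lemma 2, the other two terms are within $5B^2R\eta$ of a linear functional with coefficient norm $O(B^2R/\eta)$. One probe estimates this functional.

The program outputs the resulting estimate of $r_{\bar\lambda}(S)$. Its error is at most
$$k\Big(2B^2(K+1)^L\tau+5B^2R\eta+O(B^2RZ\tau/\eta)\Big).\tag{8}$$
It uses at most $L+1$ rounds and $M\le LH(m+k)^2+k$ probes, and its running time is polynomial in $m$ and $d$.

### D.5 Completing the Proof

Set $\eta=\epsilon/(40kB^2R)$. Then choose $\tau=\epsilon^2(kHB)^{-O(L^2)}$ small enough that (8) is at most $\epsilon/4$.

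Offline, build an index from Theorem 3 for every nonempty class and every guess. Online, query each index with its program. Evaluate $r$ exactly on all returned slates, and output the best.

**Performance Guarantee:** Let $S^*$ be an optimal slate, and take a guess with $r_{\bar\lambda}(S^*)\ge\mathrm{OPT}-\epsilon/2$. Consider the index for this guess and for the class of $S^*$. With probability at least $2/3$, it returns a slate $S$ with $r_{\bar\lambda}(S)\ge r_{\bar\lambda}(S^*)-\epsilon/2$. By (7),
$$r(S)\ge r_{\bar\lambda}(S)\ge\mathrm{OPT}-\epsilon.$$
No other index needs to succeed.

**Runtime Analysis:** The classes partition at most $n^k$ slates, and the feature dimension is polynomial in $d$.

For part (a), use Theorem 3(a). Preprocessing takes time $n^{O(k\tau^{-4})}\operatorname{poly}(d)$. Querying one index and evaluating its candidates takes time $(2M/\tau)^{O(\tau^{-2})}\operatorname{poly}(m,d,\log n)$.

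For part (b), use Theorem 3(b) with $J=L+1$. Preprocessing takes time $n\operatorname{poly}(d,\log n)$. Querying one index and evaluating its candidates takes time $n^{1-\Omega(\tau^2/L)}\operatorname{poly}(m,d,\log n)$.

In both parts, the number of guesses is absorbed into the coefficients, and (6) bounds the number of classes. All the stated bounds follow for a suitable $\mu=(kHB)^{O(L^2)}\epsilon^{-O(1)}$. $\square$
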